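# LEADER–FOLLOWER GAMES WITH HIDDEN FOLLOWER TYPES: THE MINIMAX EXPONENT OF AGGREGATE PRESERVATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a leader–follower game (LFG) with policy recommendation, a preservation constraint asks that the recommendation leave behavior as it would have been without one. For a single follower, this can be learned with $\widetilde O(\sqrt T)$ cumulative violation. We study myopic, KL-anchored followers whose bounded rewards are hidden and drawn afresh at each step from an arbitrary unknown distribution. They share a rationality $\eta$ and a recommendation sensitivity $\tau$. Here the single-follower rule can incur linear violation. However, exactly one recommendation preserves the aggregate response. It retains the quantal Stackelberg benchmark and minimizes mean individual distortion. We determine the cost of learning it when the recommendation cannot be switched off. With $\kappa=\eta\tau/(1+\eta\tau)$ and $\varepsilon=(1-\kappa)\eta$, let

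$$\omega=\frac{\int_0^{(1-\kappa)\pi}(\cosh\varepsilon-\cos t)^{-1/2}\,dt}{\int_0^{\pi}(\cosh\varepsilon-\cos t)^{-1/2}\,dt}.$$

In linear LFGs with fixed dimension, horizon and action sets, our algorithm has expected cumulative violation and absolute leader regret $\widetilde O(T^{2/(2+\omega)})$. Another tuning gives expected excess distortion $\widetilde O(T^{1/(1+\omega)})$. The algorithm knows $\eta$ and only a compact interval containing $\tau$. Its follower-side bounds hold against arbitrary commitments. For every even number of follower actions, we prove lower bounds that match both rates, and the trade-off between them, up to logarithmic factors. As $\tau$ varies, the exponent $2/(2+\omega)$ takes every value in $(2/3,1)$. The guarantees are statistical, with no claim about running time.

## 1 INTRODUCTION

A leader who commits to a policy can also influence a boundedly rational follower by recommending how to act. Anonymous (2026) models this influence by a Kullback–Leibler (KL) penalty that anchors the follower's executed response (ER) to the recommendation. That work proposes a *preservation constraint*: the ER should equal the quantal response (QR) that the follower would give without a recommendation. With one follower, the constraint holds exactly when the recommendation is the QR. Recommending an estimated QR then gives square-root leader regret and violation.

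The platforms that motivate this constraint serve many users, whose preferences differ and are not disclosed. A regulator sees only what this population does under recommendations, and needs to know what it would have done without them. Even a uniform recommendation does not reveal this, because the KL penalty raises the temperature of the response. For one follower, the change is undone by rescaling log odds. For a population, rescaling does not commute with averaging over types.

This leaves two questions. *Can the uninfluenced behavior of an unknown population be preserved when it is never observed? If so, at what cost?* We answer the first affirmatively and find the exponent in the second.

**Challenges and contributions.**

1. **Preservation for a population.** The single-follower rule can incur linear violation with only two types (Proposition 3.3). A different recommendation preserves the aggregate response and minimizes mean individual distortion (Proposition 3.2).

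2. **Recovering an unobserved response.** If two populations have ERs within $\xi$ under all recommendations, their QRs are within $\xi^\omega$, up to logarithms (Theorem 3.4). This holds for any fixed number of actions, even if the two sensitivities differ. We write the absence of a recommendation as a mixture of *complex* recommendations. Each lies on a complex line through real ones, where the error is controlled by a harmonic measure.

3. **Joint learning and protection.** In linear LFGs of fixed dimension, we obtain violation and absolute leader regret $\widetilde O(T^{2/(2+\omega)})$ without knowing $\tau$ (Theorem 6.1). The recommendation rule can be run by the regulator, and its protection does not depend on how the leader chooses commitments.

4. **Matching lower bounds.** For an even number of follower actions, the rates and their trade-off are optimal up to logarithms (Theorem 6.2). An arbitrarily small fixed amount of heterogeneity already forces an exponent above $2/3$.

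### 1.1 Related work

**Learning and player protection.** The closest work is Anonymous (2026), whose response model and protocol we adopt. Chen et al. (2023) introduced reinforcement learning of the quantal Stackelberg equilibrium (QSE), and Zhang (2026) obtains its optimal leading regret without knowing the rationality. These works have one follower reward function. Personnat et al. (2025) and Bollini et al. (2026) learn against finitely many best-responding types. There the response that defines the benchmark is the one that is observed.

**Mixed logit and counterfactual choice.** Our aggregate responses are mixed logit models. Fox et al. (2012) study their identification, Li et al. (2026) their nonparametric likelihood estimation, and Scheid et al. (2026) inference for counterfactual choice sets. Our counterfactual changes the temperature. Existence and uniqueness in Proposition 3.2 are an instance of the market-share inversion of Berry (1994). Cardell (1997) shows that suitable random utility shifts raise the temperature of a logit. Lemma C.1 lowers it by using complex shifts.

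**Extrapolation and exploration.** Rates for linear functionals are governed by a modulus of continuity (Donoho & Liu, 1991). Polyanskiy & Wu (2019) evaluate such moduli by complex analysis. Fractional-power stability of analytic continuation is classical; see Trefethen (2020). Our contribution is to find the sharp modulus for recommendation data and the resulting online rates. The algorithm uses the known/unknown distinction of Brafman & Tennenholtz (2002), the rare updates of Abbasi-Yadkori et al. (2011), and the value iteration of Jin et al. (2020). The lower bound makes the optimal action uninformative, as in Broder & Rusmevichientong (2012).

## 2 PRELIMINARIES AND PROBLEM FORMULATION

Write $\sigma(x)=1/(1+e^{-x})$ and $\mathrm{TV}(p,p')=\|p-p'\|_1/2$.

### 2.1 Leader–follower games with hidden types

The game has a countable state space $\mathcal S$, horizon $H$, and initial distribution $\rho_0$. The leader and follower action sets $\mathcal A,\mathcal B$ have sizes $A$ and $B\ge2$. Known features $\phi_h(s,a,b)\in\mathbb R^d$ have norm at most one. The leader's reward and the transition kernel are

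$$u_h=\langle\phi_h,\vartheta_h\rangle\in[0,1],\qquad P_h(s'\mid\cdot)=\langle\phi_h(\cdot),\mathbf m_h(s')\rangle .$$

Their parameters are unknown and satisfy known bounds $\|\vartheta_h\|_2\le B_\vartheta$ and $\sum_{s'}\|\mathbf m_h(s')\|_2\le B_P$.

A follower of type $\theta$ has reward $\langle\phi_h,\theta\rangle\in[0,1]$, where $\theta$ lies in a known compact set $\Theta_h$. At each step, the type is drawn independently of the past from an unknown distribution $G_h$ on $\Theta_h$. We make no assumption on $G_h$. Point masses give the model of Anonymous (2026).

A *context* is a triple $\chi=(h,s,p)$, where $p\in\Delta(\mathcal A)$ is the leader's committed mixture. Type $\theta$ has reward vector $r^\chi_\theta(b)=\sum_ap(a)\langle\phi_h(s,a,b),\theta\rangle$. Let $Q_\chi$ be its law on $[0,1]^B$.

### 2.2 Quantal response and executed response

Followers are myopic and share $\eta,\tau>0$. Put

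$$\kappa=\frac{\eta\tau}{1+\eta\tau},\qquad\alpha=1-\kappa,\qquad\varepsilon=\alpha\eta .$$

A recommendation is a full-support distribution $y$ on $\mathcal B$. The QR maximizes expected reward plus $\eta^{-1}$ times entropy. The ER maximizes the same objective minus $\tau\mathrm{KL}(\cdot\|y)$. For a reward vector $r$, they are

$$\mu_r(b)\propto e^{\eta r_b},\qquad\nu^y_{r,\kappa}(b)\propto y_b^\kappa e^{\eta(1-\kappa)r_b}.$$

For a distribution $Q$ on $[0,1]^B$, let $\mu_Q$ and $\nu^y_{Q,\kappa}$ be their averages over $r\sim Q$. Abbreviate $\mu_\chi=\mu_{Q_\chi}$ and $\nu^y_\chi=\nu^y_{Q_\chi,\kappa}$.

The learner knows $\eta$ and an interval $\mathcal K=[\kappa_0,1-\kappa_0]$ containing $\kappa$, with $\kappa_0>0$. Positive constants $c,C$ depend only on $B,\eta,\kappa_0,B_\vartheta,B_P$ and may change between occurrences. The notation $\widetilde O$ hides such a constant and a power of $\log(2dHT)$ whose exponent depends only on $B$.

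## 3 PRESERVATION FOR A POPULATION AND THE QSE BENCHMARK

### 3.1 The preserving recommendation

Comparing odds ratios shows that $\nu^y_{r,\kappa}=\mu_r$ only if $y=\mu_r$. Hence no recommendation preserves two types with different QRs. We use one aggregate measure and one individual measure.

**Definition 3.1 (Violation and distortion).** Define

$$\mathrm{PV}(\chi,y)=\mathrm{TV}(\nu^y_\chi,\mu_\chi),\qquad\mathrm{Dis}(\chi,y)=\int\mathrm{KL}(\mu_r\|\nu^y_{r,\kappa})\,Q_\chi(dr).$$

The excess distortion is $\mathrm{Exc}(\chi,y)=\mathrm{Dis}(\chi,y)-\inf_{y'}\mathrm{Dis}(\chi,y')$.

The violation is the largest gain that the recommendation produces for any $[0,1]$-valued payoff on the follower's action. The distortion compares each follower with her own QR. The two measures select the same recommendation.

**Proposition 3.2 (Preserving recommendation).** *For every $Q$ and $\kappa\in\mathcal K$, exactly one recommendation $y^\circ(Q,\kappa)$ satisfies $\nu^y_{Q,\kappa}=\mu_Q$. The recommendation $y^\circ(Q_\chi,\kappa)$ uniquely minimizes $\mathrm{Dis}(\chi,\cdot)$. Moreover:*

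*(i) $\mathrm{Exc}(\chi,y)\ge2\,\mathrm{PV}(\chi,y)^2$ for every $y$.*

*(ii) $\mathrm{Exc}(\chi,y)\le C\,\mathrm{PV}(\chi,y)^2$ if $y=y^\circ(Q',\kappa')$ for some $Q'$ and $\kappa'\in\mathcal K$.*

The algorithm PROM of Anonymous (2026) fits one type by maximum likelihood and recommends its QR. It need not learn $y^\circ$.

**Proposition 3.3 (Failure of the single-follower rule).** *For all $\eta,\tau>0$, there is a game with one context $\chi$, two follower actions and two types in which $y^\circ(Q_\chi,\kappa)\ne\mu_\chi$. In this game, the recommendations $y^t$ of PROM satisfy $\liminf_TT^{-1}\sum_{t\le T}\mathrm{PV}(\chi,y^t)>0$ almost surely.*

### 3.2 The full-information benchmark

Let $J(\pi,y)$ be the leader's expected return under Markov commitment and recommendation policies $(\pi,y)$. Recommending $y^\circ$ at every context gives states and actions the same law as in the game without recommendations. The optimal preserving return is therefore the QSE value $J^*=\mathbb E_{\rho_0}W_1^*$. By backward induction, $W^*_{H+1}=0$ and

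$$U_h^*=u_h+P_hW^*_{h+1},\qquad W_h^*(s)=\max_p\sum_{a,b}p(a)\mu_{(h,s,p)}(b)U_h^*(s,a,b).$$

### 3.3 Recovering the quantal response

Define

$$\omega=\omega(\kappa)=\frac{\int_0^{\alpha\pi}(\cosh\varepsilon-\cos t)^{-1/2}\,dt}{\int_0^{\pi}(\cosh\varepsilon-\cos t)^{-1/2}\,dt}.\tag{1}$$

This ratio of elliptic integrals is smooth in $\kappa\in(0,1)$. The integrand decreases in $t$, so $1-\kappa<\omega<1$. As $\kappa\to1$, the numerator stays below $\sqrt2\pi/\eta$ and the denominator diverges. Thus, for each $\eta$, the exponent $\omega$ takes every value in $(0,1)$.

**Theorem 3.4 (Stability of the unobserved response).** *Let $Q,Q'$ be distributions on $[0,1]^B$, let $\kappa,\kappa'\in\mathcal K$, and let $\xi\in(0,1]$. Suppose that $\mathrm{TV}(\nu^y_{Q,\kappa},\nu^y_{Q',\kappa'})\le\xi$ for every recommendation $y$. Then*

$$|\kappa-\kappa'|\le C\xi\log^6(e/\xi),\qquad\mathrm{TV}(\mu_Q,\mu_{Q'})\le C\xi^{\omega(\kappa)}\log^{2B+8}(e/\xi).$$

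Lemma E.1 shows that the exponent $\omega$ cannot be increased when $B$ is even.

## 4 ONLINE LEARNING PROTOCOL AND OBJECTIVES

Before episode $t$, a pair $(\pi^t,y^t)$ is announced. At step $h$, the context is $\chi^t_h=(h,s^t_h,\pi^t_h(\cdot\mid s^t_h))$, and we write $y^t_h$ for the recommendation there. The leader draws from her mixture, and the follower independently draws from her ER. States, actions and leader rewards are observed. Types and follower rewards are not. A recommendation is in force at every step.

The cumulative preservation violation, excess distortion and absolute leader regret are

$$\mathrm{CPV}(T)=\sum_{t,h}\mathrm{PV}(\chi^t_h,y^t_h),\quad\mathrm{ED}(T)=\sum_{t,h}\mathrm{Exc}(\chi^t_h,y^t_h),\quad\mathrm{Reg}^{\rm abs}(T)=\sum_t|J^*-J(\pi^t,y^t)|.$$

We bound their expectations for a known number of episodes $T\ge2$.

## 5 LEARNING UNDER THE POPULATION CONSTRAINT

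The algorithm estimates the ER under all recommendations. Where this estimate is accurate, it announces the preserving recommendation of a fitted population. Elsewhere it probes.

### 5.1 Estimating the executed response

By Lemma A.1, each function $(r,\kappa)\mapsto\nu^y_{r,\kappa}(b)$ is within $1/T$ of a polynomial of degree at most $k\le C\log T$. Substituting $r=r^\chi_\theta$ gives a function on $\Theta_h\times\mathcal K$. Let $\mathcal V_h$ be the span of these functions over all $y$, $b$ and step-$h$ contexts. Let $D=\max_h\dim\mathcal V_h$.

These functions are polynomials in $(\theta,\kappa)$. At a fixed state, they are also polynomials in $\kappa$ and the $AB$ rewards at that state. Hence

$$D\le\min\left\{\binom{k+d+1}{d+1},\ |\mathcal S|\binom{k+AB+1}{AB+1}\right\}.\tag{2}$$

By Auerbach's lemma, $\mathcal V_h$ has a basis $(f_i)$ of supremum norm one in which every coordinate of any $f$ is at most $\|f\|_\infty$ in absolute value. Let $\Phi(\chi,y,b)\in\mathbb R^D$ be the coordinate vector of the approximation, padded with zeros if necessary. At the true $\kappa$, put $\mathbf g_h=(\int f_i(\theta,\kappa)\,G_h(d\theta))_i$. Then

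$$|\langle\Phi(\chi,y,b),\mathbf g_h\rangle-\nu^y_\chi(b)|\le1/T,\qquad\|\Phi\|_2\le2\sqrt D,\qquad\|\mathbf g_h\|_2\le\sqrt D.\tag{3}$$

The features $\Phi$ do not depend on $G_h$ or on the true $\kappa$.

Let $\mathcal Y_T$ be the set of recommendations whose coordinates are positive multiples of $1/\lceil BT^{1/\kappa_0}\rceil$. It is a $T^{-1/\kappa_0}$-net in the supremum norm. A *probe* $(y,b)\in\mathcal Y_T\times\mathcal B$ at $\chi$ announces $y$ and records $\Phi(\chi,y,b)$ with the label $\mathbf 1\{b^t_h=b\}$. Using the probes made at step $h$, define

$$V_h=I+\sum\Phi\Phi^\top,\qquad\hat{\mathbf g}_h=V_h^{-1}\sum\Phi\cdot\text{label},\qquad\mathrm{wid}(\chi)=R\max_{y\in\mathcal Y_T,\,b}\|\Phi(\chi,y,b)\|_{V_h^{-1}},$$

where $R=\sqrt{D\log(1+4T)+2\log(HT)}+2\sqrt D$.

### 5.2 Certified recommendations

Fix a tuning parameter $q\in[1,2]$. For $\kappa'\in\mathcal K$, let $\xi_T(\kappa')=T^{-1/(2+q\omega(\kappa'))}$. At context $\chi$, fit

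$$(\hat Q,\hat\kappa)\in\operatorname*{argmin}_{Q',\ \kappa'\in\mathcal K}\ \max_{y\in\mathcal Y_T,\,b}\left|\nu^y_{Q',\kappa'}(b)-\langle\Phi(\chi,y,b),\hat{\mathbf g}_h\rangle\right|.\tag{4}$$

The objective is continuous on a weakly compact set, and we fix a measurable minimizer.

Call $\chi$ *certified* if $\mathrm{wid}(\chi)\le\xi_T(\hat\kappa)$. At a certified context, recommend $y^\circ(\hat Q,\hat\kappa)$ and put $\hat\mu_\chi=\mu_{\hat Q}$. At any other context, use a probe that attains $\mathrm{wid}(\chi)$.

### 5.3 Optimistic least-squares value iteration

The recommendation rule is frozen during phases. The planner uses only earlier episodes of the current phase. Let $M_h=H-h+1$ and $\hat W_{H+1}=0$. Let $\beta=C_\beta Hd\sqrt{\log(2dHT)}$ for a sufficiently large constant $C_\beta$. For $h=H,\dots,1$, set

$$\Lambda_h=I+\sum_i\phi^i_h(\phi^i_h)^\top,\qquad\hat{\mathbf w}_h=\Lambda_h^{-1}\sum_i\phi^i_h\big(u^i_h+\hat W_{h+1}(s^i_{h+1})\big).$$

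Let $\hat U_h$ be $\langle\phi_h,\hat{\mathbf w}_h\rangle+\beta\|\phi_h\|_{\Lambda_h^{-1}}$ truncated to $[0,M_h]$. For $\chi=(h,s,p)$, put

$$\hat W_h(s,p)=\begin{cases}\sum_{a,b}p(a)\hat\mu_\chi(b)\hat U_h(s,a,b),&\chi\text{ certified},\\ M_h,&\text{otherwise},\end{cases}\qquad\hat W_h(s)=\sup_p\hat W_h(s,p).\tag{5}$$

At each state, the leader commits to a mixture within $1/T$ of this supremum.

**Algorithm 1: Certify or Probe.**

1. Start a phase by freezing every $(V_h,\hat{\mathbf g}_h)$ and emptying the planner's data.
2. In each episode, choose the commitment by (5). Recommend by Section 5.2, using the frozen quantities.
3. Add the episode's probes to the probe data, which are kept across phases.
4. If some $\det V_h$ exceeds twice its frozen value, return to step 1. Otherwise return to step 2.

## 6 THEORETICAL RESULTS

### 6.1 Learning and preservation guarantees

**Theorem 6.1 (Joint learning and protection).** *Consider the model of Section 2 with arbitrary type distributions and unknown $\kappa\in\mathcal K$. Let $q\in[1,2]$, $\omega=\omega(\kappa)$ and $N=T^{2/(2+q\omega)}$.*

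*(a) Suppose recommendations follow Algorithm 1. For any adaptive choice of commitments, even by a leader who knows the type distributions,*

$$\mathbb E\,\mathrm{CPV}(T)=\widetilde O\big(HD^2\,TN^{-\omega/2}\big),\qquad\mathbb E\,\mathrm{ED}(T)=\widetilde O\big(HD^2N\big).$$

*(b) If commitments also follow Algorithm 1, then*

$$\mathbb E\,\mathrm{Reg}^{\rm abs}(T)=\widetilde O\big(H^{5/2}d^{3/2}D^2\,TN^{-\omega/2}\big).$$

By (2), $D$ is polylogarithmic in $T$ for fixed $d$. For fixed action sets, it is at most $|\mathcal S|$ times a polylogarithm. The choice $q=1$ gives $TN^{-\omega/2}=T^{2/(2+\omega)}$, and $q=2$ gives $N=T^{1/(1+\omega)}$.

### 6.2 Unavoidable losses under hidden types

**Theorem 6.2 (Lower bounds).** *Fix $\eta,\tau>0$ and an even $B$. There is a game with one state, one step, one leader action and $d=2$ in which $\mathrm{CPV}(T)\ge\mathrm{Reg}^{\rm abs}(T)$ and the following holds. Take any randomized algorithm that knows everything except the type distribution $G$. Put $\mathsf R=\sup_G\mathbb E\,\mathrm{Reg}^{\rm abs}(T)$ and $\mathsf E=\sup_G\mathbb E\,\mathrm{ED}(T)$. Then, for a constant $c=c(\eta,\tau)>0$,*

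$$\mathsf R\ge cT^{2/(2+\omega)},\qquad\mathsf E\ge cT^{1/(1+\omega)},\qquad\mathsf R\,\mathsf E^{\omega/2}\ge cT.$$

*Suppose further that all follower rewards are known to lie within $\varsigma/2$ of $1/2$, where $\varsigma\in(0,1]$. The bounds then hold with $\varepsilon$ replaced by $\varsigma\varepsilon$ in (1), and with $c$ also depending on $\varsigma$.*

The two theorems give the following.

**Corollary 6.3 (Minimax exponents).** *Fix $\eta,\tau>0$, an even $B$, norm bounds $B_\vartheta\ge1$ and $B_P\ge2$, and upper bounds on $H$, $A$ and $d$ that allow $d=2$. The minimax expected CPV and absolute regret are $\widetilde\Theta(T^{2/(2+\omega)})$. The minimax expected ED is $\widetilde\Theta(T^{1/(1+\omega)})$. As $q$ ranges over $[1,2]$, Algorithm 1 attains the optimal trade-off between these rates, up to logarithmic factors.*

No algorithm attains both minimax rates at once. For the values $\eta=2$ and $\tau=1$ used in the experiments of Anonymous (2026), $\omega\approx0.505$, and the two exponents are about $0.80$ and $0.66$. As $\eta\to\infty$ with $\kappa$ fixed, they tend to $2/(3-\kappa)$ and $1/(2-\kappa)$.

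## 7 CONCLUSION

The uninfluenced aggregate behavior of a population can be preserved without observing that behavior or any follower's type. Doing so requires polynomially many informative departures from preservation, and their cost is set by the harmonic measure (1).

The results rely on the KL response model, a common sensitivity, and myopic followers drawn independently at each step. The constants may be exponential in $\eta$ and $B$, and the bound on $D$ is not polynomial in $d$. For odd $B$, the upper bounds hold but we do not prove that they are tight. Sensitivities that vary across followers and efficient implementations of (4) and (5) remain open.

## A Standard Tools and Proofs of the Structural Results

We use three published results.

**(F1) Self-normalized bounds** (Abbasi-Yadkori et al., 2011). Let $X_i\in\mathbb R^n$ be predictable. Let $Z_i$ be martingale differences, each conditionally supported in an interval of length $M$. Put $V_t=I+\sum_{i\le t}X_iX_i^\top$. With probability at least $1-\delta$, for all $t$,

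$$\Big\|\sum_{i\le t}X_iZ_i\Big\|_{V_t^{-1}}\le\frac M2\sqrt{\log\det V_t+2\log(1/\delta)}.$$

Deterministically, $\|\sum_{i\le t}X_ia_i\|_{V_t^{-1}}\le\|a\|_2$. If all $\|X_i\|_2\le1$, then $\sum_{i\le t}\|X_i\|^2_{V_{i-1}^{-1}}\le2n\log(1+t)$.

**(F2) Müntz distance formula** (Borwein & Erdélyi, 1995, §4.2). For distinct positive $\lambda_j$, the $L^2[0,1]$ distance from the function $u$ to the span of the $u^{\lambda_j}$ is $3^{-1/2}\prod_j|\lambda_j-1|/(\lambda_j+2)$.

**(F3) Extended maximum principle** (Ransford, 1995, §3.6). Let a function be subharmonic and bounded above on an open subset of a strip. If its upper limit is at most $M$ at every finite boundary point, then it is at most $M$ throughout.

**Lemma A.1 (Regularity of the ER).** *Uniformly in $y$, $b$ and $(r,\kappa)\in[0,1]^B\times\mathcal K$:*

*(i) $|\partial_\kappa\nu^y_{r,\kappa}(b)|\le C$.*

*(ii) $|\nu^y_{r,\kappa}(b)-\nu^{y'}_{r,\kappa}(b)|\le C\|y-y'\|_\infty^{\kappa_0}$.*

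*(iii) $(r,\kappa)\mapsto\nu^y_{r,\kappa}(b)$ is within $1/T$ of a polynomial of degree at most $C\log T$.*

*Proof.* The normalizer is at least $\sum_by_b^\kappa\ge1$. Together with $|y_b^\kappa-(y_b')^\kappa|\le|y_b-y_b'|^{\kappa_0}$, this gives (ii).

For $\operatorname{Re}\kappa\ge\kappa_0/2$, both $|y_b^\kappa|$ and $|y_b^\kappa\log y_b|$ are bounded uniformly in $y_b\in(0,1]$. The unnormalized weights and their first derivatives are therefore uniformly bounded on a complex neighborhood of $[0,1]^B\times\mathcal K$. On a smaller neighborhood, independent of $y$, the normalizer has modulus at least $1/2$. There the ER is holomorphic and uniformly bounded, which gives (i).

This neighborhood contains a product of Bernstein ellipses. The tensor Chebyshev coefficients thus decay geometrically in the total degree, and truncation gives (iii). □

*Proof of Proposition 3.2.* Parametrize $y$ by $x=\kappa\log y$, modulo constant vectors. Write $\operatorname{osc}x=\max_bx_b-\min_bx_b$. Up to an additive constant, the distortion under $Q$ is

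$$\mathcal D(x)=\int\log\sum_be^{\varepsilon r_b+x_b}\,Q(dr)-\langle\mu_Q,x\rangle .$$

Its gradient is $\nu^y_{Q,\kappa}-\mu_Q$. Its second derivative in direction $v$ is the $Q$-average of the variance of $v$ under $\nu^y_{r,\kappa}$. Also $\mathcal D(x)\ge\min_b\mu_Q(b)\operatorname{osc}x$. So $\mathcal D$ is strictly convex and coercive modulo constants. This proves existence, uniqueness and minimality.

For (i), write $\mathrm{PV}=\mathrm{PV}(\chi,y)$, and let $E$ be the set of coordinates where the gradient is positive. An indicator has variance at most $1/4$, so

$$\mathcal D(x-4\,\mathrm{PV}\,\mathbf 1_E)\le\mathcal D(x)-4\,\mathrm{PV}^2+2\,\mathrm{PV}^2 .$$

For (ii), note that $\nu^y_{Q',\kappa'}(b)/\nu^y_{Q',\kappa'}(b')\ge e^{-\eta}(y_b/y_{b'})^{\kappa'}$ and $\mu_{Q'}(b)/\mu_{Q'}(b')\le e^\eta$. Every recommendation of the form $y^\circ(Q',\kappa')$ therefore has $\operatorname{osc}x\le2\eta/\kappa_0$. On this convex set all ER probabilities are at least $c$, so $\mathcal D$ is $c$-strongly convex on zero-sum vectors. The set contains the minimizer. Hence $\mathcal D(x)-\min\mathcal D\le\|\nabla\mathcal D(x)\|_2^2/(2c)\le C\,\mathrm{PV}^2$. □

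*Proof of Proposition 3.3.* Take $\phi(b)=e_b$ and $\Theta=[0,1]^2$, and identify a distribution with its first coordinate. Give type $(1,0)$ probability $\lambda$ and type $(0,0)$ probability $1-\lambda$. Then $\mu:=\mu_\chi=\frac12+\lambda(\sigma(\eta)-\frac12)$, and

$$\nu_\chi^{\mu}-\mu=\lambda\left[\sigma(\alpha\eta)-\tfrac12-\alpha\big(\sigma(\eta)-\tfrac12\big)\right]+O(\lambda^2).$$

The bracket is positive because $\sigma$ is strictly concave on $[0,\infty)$. Also $y^\circ\to1/2$ as $\lambda\to0$. For small $\lambda>0$ we thus have $y^\circ\ne\mu$, and $y^\circ=\sigma(\eta z^\circ)$ with $z^\circ\in(-1,1)$.

PROM recommends $\sigma(\eta z_t)$, where $z_t\in[-1,1]$ is the maximum likelihood estimate of $\theta_1-\theta_2$. Its normalized score is

$$\frac1{t-1}\sum_{i<t}\big[\mathbf 1\{b^i=1\}-\sigma(\varepsilon z+\kappa\eta z_i)\big].$$

Almost surely, the averages of the martingale differences $\mathbf 1\{b^i=1\}-\nu^{y^i}_\chi$ tend to zero. On such a path, suppose the average violation tends to zero along a sequence $T_j$. The ER is continuous and strictly increasing in $y$, so $T_j^{-1}\sum_{i\le T_j}|z_i-z^\circ|\to0$.

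Uniformly in $z$ and $t\in[T_j/2,T_j]$, the score then tends to $\mu-\sigma(\varepsilon z+\kappa\eta z^\circ)$. At $z=z^\circ$ this equals $\mu-y^\circ\ne0$. An interior estimate has score zero, so all these $z_t$ eventually avoid a fixed neighborhood of $z^\circ$. This is a contradiction. □

## B The Exponent as a Harmonic Measure

Let $I=[-\varepsilon,\varepsilon]$. For $\zeta=u+it$ with $0<t<\pi$, the number $\cosh\varepsilon-\cosh\zeta$ has imaginary part $-\sinh u\sin t$, and it is positive when $u=0$. It therefore avoids $(-\infty,0]$. Using the principal branch, define

$$\psi(\zeta)=\int_0^\zeta\frac{dz}{\sqrt{\cosh\varepsilon-\cosh z}},\quad L=\int_0^\varepsilon\frac{du}{\sqrt{\cosh\varepsilon-\cosh u}},\quad K=\int_0^\pi\frac{dt}{\sqrt{\cosh\varepsilon-\cos t}}.$$

Put $\Omega=\operatorname{Im}\psi/K$, and extend it to $|t|\le\pi$ by continuity and $\Omega(\bar\zeta)=\Omega(\zeta)$.

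**Lemma B.1.**

*(i) $\psi$ is $\frac12$-Hölder on $0\le t\le\pi$ and holomorphic across the line $t=\pi$.*

*(ii) $\operatorname{Im}\psi=0$ on $I$, and $\operatorname{Re}\psi=\pm L$ on the real rays $\pm u\ge\varepsilon$. On the line $t=\pi$ we have $\operatorname{Im}\psi=K$, and $\psi(i\pi)=iK$. For $\pm u\ge0$, $|\psi(u+it)-(\pm L+iK)|\le Ce^{-|u|/2}$.*

*(iii) $\Omega$ is harmonic on $\{|t|<\pi\}\setminus I$, and $\Omega(\zeta)\le C\operatorname{dist}(\zeta,I)^{1/2}$.*

*(iv) $\Omega(it)\le\Omega(u+it)\le1$. The map $t\mapsto\Omega(it)$ is Lipschitz and strictly increasing on $[0,\pi]$, and $\Omega(i\alpha\pi)=\omega$.*

*Proof.* In the closed strip, $\cosh\varepsilon-\cosh\zeta$ has only the simple zeros $\pm\varepsilon$. It is positive on $t=\pi$. Hence $|\psi'|\le C\operatorname{dist}(\zeta,\{\pm\varepsilon\})^{-1/2}$, and $|\psi'|\le Ce^{-|u|/2}$ for $|u|\ge\varepsilon+1$. Integration along segments gives (i). It also gives limits as $u\to\pm\infty$, independent of $t$, at the stated rate.

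The boundary values of $\psi'$ are real on $I$ and on $t=\pi$, and purely imaginary on the two rays. This gives the boundary values in (ii) and identifies the limits.

The function $-i(\psi\mp L)$ is real on the corresponding ray. By Schwarz reflection, its real part $\operatorname{Im}\psi$ extends evenly and harmonically across that ray. With (i), this proves (iii).

Finally, $\partial_u\operatorname{Im}\psi=\operatorname{Im}\psi'$ has the sign of $u$, and $\partial_t\operatorname{Im}\psi=\operatorname{Re}\psi'>0$. Integration along the imaginary axis completes (iv). □

## C Stability of the Unobserved Response

### C.1 Complex recommendations

For $0<\gamma\le\alpha\pi/8$, put $\varphi=\kappa\pi/2+2\gamma<\pi/2$ and $\mathcal C=\{z\ne0:|\arg z|\le\varphi\}$. With $w_b=e^{\varepsilon r_b}$ and $\langle z,w\rangle=\sum_bz_bw_b$, define

$$\mathcal N_r(z)_b=\frac{z_bw_b}{\langle z,w\rangle}.$$

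This map is invariant under scaling of $z$. At $z=(y_b^\kappa)_b$ it equals $\nu^y_{r,\kappa}$.

**Lemma C.1 (The QR as a mixture of complex ERs).** *There is a complex measure $m$ on $\mathcal C$, of total variation at most $C\gamma^{-2}$, such that for every $r$,*

$$\mu_r=\int_{\mathcal C^B}\mathcal N_r(z)\,m^{\otimes B}(dz).$$

*Proof.* We first construct $m$ with

$$\int e^{-sz}\,m(dz)=\exp(-s^{1/\alpha})\qquad(s>0).\tag{6}$$

Let $\varphi'=\alpha\pi/2-\gamma$ and $f(\zeta)=\exp(-\zeta^{1/\alpha})-e^{-\zeta}$. On the sector $|\arg\zeta|\le\varphi'$, both $\zeta$ and $\zeta^{1/\alpha}$ have argument at most $\pi/2-\gamma$ in absolute value. Thus $|f(\zeta)|\le2|\zeta|$ for $|\zeta|\le1$, and $|f(\zeta)|\le2e^{-|\zeta|\sin\gamma}$ for $|\zeta|\ge1$.

Orient the rays $\Gamma_\pm=e^{\pm i\varphi'}(0,\infty)$ outward. Cauchy's formula gives

$$f(s)=\sum_\pm\frac{\pm1}{2\pi i}\int_{\Gamma_\pm}\frac{f(\zeta)}{s-\zeta}\,d\zeta .$$

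Since $\varphi+\varphi'=\pi/2+\gamma$, we have $\operatorname{Re}(z\zeta)=-|z\zeta|\sin\gamma$ for $\zeta\in\Gamma_\pm$ and $z\in e^{\pm i\varphi}(0,\infty)$. Integrating along the latter ray gives $(s-\zeta)^{-1}=\int e^{-sz}e^{z\zeta}\,dz$.

Let $m$ be the unit mass at $1$ plus the measures

$$\frac{\pm1}{2\pi i}\Big(\int_{\Gamma_\pm}f(\zeta)e^{z\zeta}\,d\zeta\Big)dz\qquad\text{on }e^{\pm i\varphi}(0,\infty).$$

Each double integral converges absolutely, with bound $(\sin\gamma)^{-1}\int_{\Gamma_\pm}|f(\zeta)|\,|d\zeta|/|\zeta|\le C\gamma^{-2}$. Fubini's theorem proves (6).

Now write $\mathcal N_r(z)_b=\int_0^\infty z_bw_be^{-s\langle z,w\rangle}ds$. The integral of the absolute value is at most $1/\cos\varphi$, so we may integrate over $z$ first. Use the derivative of (6) in coordinate $b$, and (6) itself in the other coordinates. This gives

$$\int\mathcal N_r(z)_b\,m^{\otimes B}(dz)=\int_0^\infty\frac{w_b^{1/\alpha}}{\alpha}s^{1/\alpha-1}\exp\Big(-s^{1/\alpha}\sum_{b'}w_{b'}^{1/\alpha}\Big)ds=\frac{w_b^{1/\alpha}}{\sum_{b'}w_{b'}^{1/\alpha}}.$$

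Since $w_b^{1/\alpha}=e^{\eta r_b}$, the right side is $\mu_r(b)$. □

### C.2 Continuation along a complex line

**Lemma C.2.** *If $\xi\in(0,1]$ and $\mathrm{TV}(\nu^y_{Q,\kappa},\nu^y_{Q',\kappa})\le\xi$ for all $y$, then $\mathrm{TV}(\mu_Q,\mu_{Q'})\le C\xi^\omega\log^{2B+2}(e/\xi)$.*

*Proof.* Put $\gamma=1/\log(e/\xi)$, so that $\xi^{-\gamma}\le e$. By enlarging $C$, we may assume $\gamma\le\alpha\pi/8$ and $\gamma<\Omega(i\alpha\pi/2)$. Fix $E\subseteq\mathcal B$ and define

$$F(z)=\int\sum_{b\in E}\mathcal N_r(z)_b\,(Q-Q')(dr).$$

By hypothesis, $|F|\le\xi$ on $(0,\infty)^B$. We show that

$$|F(z)|\le C\gamma^{-2}\xi^\omega\qquad(z\in\mathcal C^B).\tag{7}$$

Integrating (7) against $m^{\otimes B}$ and using Lemma C.1 then proves the claim.

*Reduction to one variable.* Write $z=e^{i\varphi}z^++e^{-i\varphi}z^-$, where $z^\pm\in[0,\infty)^B$ and $z^++z^-$ has positive coordinates. If $z^+=0$ or $z^-=0$, scale invariance gives $|F(z)|\le\xi$. Otherwise put

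$$a=\frac{\langle z^-,\mathbf 1\rangle}{\langle z^+,\mathbf 1\rangle},\qquad v(r)=\log\frac{a\langle z^+,w\rangle}{\langle z^-,w\rangle}.$$

Here $e^{v(r)}$ is a ratio of two weighted averages of numbers in $[1,e^\varepsilon]$, so $v(r)\in I$. Direct calculation gives

$$\mathcal N_r(z^--ae^{-\zeta}z^+)=\mathcal N_r(z^-)+\frac{\mathcal N_r(z^+)-\mathcal N_r(z^-)}{1-e^{\zeta-v(r)}}.$$

Hence

$$S(\zeta):=F(z^--ae^{-\zeta}z^+)=a_0+\int_I\frac{\lambda(dv)}{1-e^{\zeta-v}},$$

where $|a_0|\le1$ and $\lambda$ has total variation at most $2$.

On the lines $\operatorname{Im}\zeta=\pm\pi$, the argument of $F$ is a positive vector, so $|S|\le\xi$. Scale invariance also gives $F(z)=S(\zeta_0)$ for $\zeta_0=\log a+i(\alpha\pi-4\gamma)$.

*The two-constants argument.* The function $S$ is holomorphic on the strip $|\operatorname{Im}\zeta|\le\pi$ minus $I$. By Lemma B.1,

$$|S(\zeta)|\le C/\min\{1,\operatorname{dist}(\zeta,I)\}\le C\,\Omega(\zeta)^{-2}.$$

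On the part of the open strip where $\Omega>\gamma$, the function $\log|S|-(\Omega-\gamma)\log\xi$ is subharmonic and bounded above. It is at most $\log(C\gamma^{-2})$ where $\Omega=\gamma$, and at most $0$ on the two lines. By (F3), $|S|\le C\gamma^{-2}\xi^{\Omega-\gamma}$ on this set.

Lemma B.1(iv) gives $\Omega(\zeta_0)>\gamma$ and $\Omega(\zeta_0)\ge\omega-C\gamma$. This proves (7). □

### C.3 Unknown sensitivity

*Proof of Theorem 3.4.* For the first inequality, assume by symmetry that $\kappa<\kappa'$, and put $\rho=\kappa'/\kappa$. Under $y\propto(t,1,\dots,1)$, a type chooses action one with probability $at^\kappa/(1+at^\kappa)$, where $a\in[e^{-\eta}/B,e^\eta]$ depends on the type. The same holds for $\kappa'$.

Define $t_0$ by $e^\eta t_0^{\kappa_0}=1/2$, and substitute $t=t_0u^{1/\kappa}$ with $u\in(0,1]$. The two aggregate probabilities are power series in $u$ and $u^\rho$, respectively. Neither has a constant term, and their $j$th coefficients are at most $2^{-j}$ in absolute value. The coefficient of $u$ in the first series is at least $c$.

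Truncate both series after $n$ terms. The function $u$ is then within $C(\xi+2^{1-n})$ of the span of

$$u^2,\dots,u^n,\qquad u^\rho,u^{2\rho},\dots,u^{n\rho}.$$

For $\lambda>1$, the factor $(\lambda-1)/(\lambda+2)$ is increasing and lies in $(0,1)$. Also

$$\prod_{j=2}^n\frac{j-1}{j+2}=\frac6{n(n+1)(n+2)}\ge n^{-3},\qquad\frac{\rho-1}{\rho+2}\ge\frac{\kappa'-\kappa}3 .$$

By (F2), the distance to this span is at least $cn^{-6}(\kappa'-\kappa)$. Repeated exponents only remove factors. Taking $n=\lceil\log_2(2/\xi)\rceil$ proves the first inequality.

Lemma A.1(i) now gives $\mathrm{TV}(\nu^y_{Q,\kappa},\nu^y_{Q',\kappa})\le\min\{1,C\xi\log^6(e/\xi)\}$ for all $y$. Lemma C.2 yields the second inequality. □

## D Learning and Protection Guarantees

Write $\xi=\xi_T(\kappa)=N^{-1/2}\in[T^{-1/2},T^{-1/4}]$. Since $N=T\xi^{q\omega}$,

$$T\xi^{2\omega}\le N\le T\xi^\omega=TN^{-\omega/2}.\tag{8}$$

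Let $e_T=C\xi^\omega\log^{2B+8}(eT)$, with $C$ sufficiently large.

**Lemma D.1 (Certificates and probes).** *For arbitrary adaptive commitments, there are at most $1+HD\log_2(1+4T)$ phases. With probability at least $1-1/T$:*

*(i) In every phase, every certified context $\chi$ and its recommendation $y$ satisfy $\mathrm{TV}(\hat\mu_\chi,\mu_\chi)\le e_T$ and $\mathrm{TV}(\hat\mu_\chi,\nu^y_\chi)\le e_T$.*

*(ii) The total number of probes is $\widetilde O(HD^2N)$.*

*Proof.* By (3), $1\le\det V_h\le(1+4T)^D$. Every completed phase doubles one of these determinants, which bounds the number of phases.

Types are drawn afresh, so the label of a probe has conditional mean $\nu^y_\chi(b)$. Apply (F1) with $\delta=1/(HT)$. The ridge term contributes at most $\sqrt D$ to $\|\hat{\mathbf g}_h-\mathbf g_h\|_{V_h}$, and the approximation errors contribute at most $T^{-1/2}$. With probability at least $1-1/T$, this norm is therefore at most $R$ at all steps and times. We work on this event.

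The true pair $(Q_\chi,\kappa)$ has objective at most $\mathrm{wid}(\chi)+1/T$ in (4), and hence so does the fitted pair. Lemma A.1(ii) extends the comparison from $\mathcal Y_T$ to all recommendations:

$$\sup_y\mathrm{TV}(\nu^y_{\hat Q,\hat\kappa},\nu^y_\chi)\le C\big(\mathrm{wid}(\chi)+1/T\big).\tag{9}$$

If $\mathrm{wid}(\chi)\le T^{-1/4}$, Theorem 3.4 gives $|\hat\kappa-\kappa|\log T\le C$. Since $\omega$ is Lipschitz on $\mathcal K$, it follows that $c\xi\le\xi_T(\hat\kappa)\le C\xi$. If instead $\mathrm{wid}(\chi)>T^{-1/4}$, the context is uncertified and its width exceeds $\xi$. Thus certified contexts have width at most $C\xi$, and uncertified contexts have width at least $c\xi$.

At a certified context, (9) and Theorem 3.4 give the first bound in (i). The recommendation satisfies $\nu^y_{\hat Q,\hat\kappa}=\hat\mu_\chi$, so (9) also gives the second.

At the start of any episode, the current $V_h$ dominates its frozen value and has at most twice its determinant. It is therefore at most twice the frozen matrix. Each probe thus multiplies $\det V_h$ by at least $1+c\xi^2/R^2$. So there are at most $CR^2D\xi^{-2}\log(1+4T)$ probes at each step, which proves (ii). □

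*Proof of Theorem 6.1(a).* Every recommendation used has coordinates at least $cT^{-1/\kappa_0}$. For certified contexts, this follows from the proof of Proposition 3.2(ii). Every step therefore has $\mathrm{PV}\le1$ and $\mathrm{Exc}\le C\log T$.

On the event of Lemma D.1, a certified step has $\mathrm{PV}\le2e_T$. By Proposition 3.2(ii), it also has $\mathrm{Exc}\le Ce_T^2$. The failure event contributes at most $CH\log T$ in expectation. Hence

$$\mathbb E\,\mathrm{CPV}(T)\le\widetilde O(HD^2N)+2HTe_T,\qquad\mathbb E\,\mathrm{ED}(T)\le\widetilde O(HD^2N)+CHTe_T^2 .$$

Now apply (8). □

**Lemma D.2 (Bellman confidence).** *With probability at least $1-1/T$, in every episode and at every step, pointwise,*

$$0\le\hat U_h-u_h-P_h\hat W_{h+1}\le2\beta\|\phi_h\|_{\Lambda_h^{-1}}.$$

*Proof.* We follow Jin et al. (2020). Condition on the history at the start of a phase. The certified set and all $\hat\mu_\chi$ are then fixed. So (5) makes $\hat W_h$ a fixed function of $\hat U_h$ that is $1$-Lipschitz in the supremum norm.

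The function $\hat U_h$ is determined by a vector of norm at most $H\sqrt T$ and a matrix between $0$ and $I$. It is $1$-Lipschitz in the vector and $\frac12$-Hölder, with constant $\beta$, in the matrix. The possible value functions thus have a $1/T$-net of logarithmic size $O(d^2\log(2dHT\beta))$.

For $W$ with values in $[0,H]$, we have $u_h+P_hW=\langle\phi_h,\mathbf w_h[W]\rangle$ with $\|\mathbf w_h[W]\|_2\le B_\vartheta+HB_P$. Apply (F1) to the transition noise of each net point. Take a union bound over the net, the steps and at most $T$ phases. Passing from the net to $\hat W_{h+1}$ costs at most $2/\sqrt T$, by the deterministic part of (F1). We obtain

$$\|\hat{\mathbf w}_h-\mathbf w_h[\hat W_{h+1}]\|_{\Lambda_h}\le O\big(Hd\sqrt{\log(2dHT\beta)}\big)+2+B_\vartheta+HB_P\le\beta$$

when $C_\beta$ is large enough. Cauchy–Schwarz proves the claim, because $u_h+P_h\hat W_{h+1}$ lies in the truncation interval. □

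*Proof of Theorem 6.1(b).* Consider an episode at whose start the conclusions of Lemmas D.1(i) and D.2 hold. The other episodes contribute at most $2H$ to the expected absolute regret.

We claim that $\hat W_h\ge W^*_h-M_hHe_T$. If this holds at $h+1$, then $\hat U_h\ge U_h^*-M_{h+1}He_T$. Evaluate (5) at an optimal mixture for $W^*_h(s)$. If that context is uncertified, its value is $M_h\ge W_h^*(s)$. Otherwise, replacing $\mu_\chi$ by $\hat\mu_\chi$ loses at most $He_T$. This proves the claim by induction.

For the chosen mixture $p$ and recommendation $y$, Lemma D.1(i) gives

$$\hat W_h(s)\le\sum_{a,b}p(a)\nu^y_\chi(b)\hat U_h(s,a,b)+He_T+H\mathbf 1\{\chi\text{ uncertified}\}+1/T.$$

Apply Lemma D.2 and telescope over steps. With $\mathbb E^t$ denoting expectation given the history before episode $t$,

$$J^*-J(\pi^t,y^t)\le2H^2e_T+\frac HT+\sum_h\mathbb E^t\Big[2\beta\|\phi^t_h\|_{\Lambda_h^{-1}}+H\mathbf 1\{\chi^t_h\text{ uncertified}\}\Big].\tag{10}$$

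In the other direction, the return of $\pi^t$ against the QR is at most $J^*$. Replacing the QR by the ER one step at a time gives

$$J(\pi^t,y^t)-J^*\le H\sum_h\mathbb E^t\,\mathrm{PV}(\chi^t_h,y^t_h).\tag{11}$$

Both right sides are nonnegative, so their sum bounds the absolute gap.

There are $\widetilde O(HD)$ phases. By (F1) and Cauchy–Schwarz, $\sum_t\|\phi^t_h\|_{\Lambda_h^{-1}}=\widetilde O(\sqrt{dHDT})$ at each step. Sum (10) and (11), and use Lemma D.1(ii) and part (a):

$$\mathbb E\,\mathrm{Reg}^{\rm abs}(T)=\widetilde O\big(H^2D^2T\xi^\omega+H^{5/2}d^{3/2}\sqrt{DT}\big).$$

Since $\sqrt T\le T\xi^\omega$, the result follows. □

## E The Loss Construction

Constants in this section depend only on $\eta$ and $\tau$, and on $\varsigma$ when it is used.

Split $\mathcal B$ into two groups $\mathcal B_1,\mathcal B_2$ of equal size. Let $\phi(b)=e_j$ on $\mathcal B_j$ and $\Theta=[0,1]^2$. Take $\vartheta=e_1$ and $\mathbf m=(1,1)$, so the leader earns one exactly when $b\in\mathcal B_1$. Put

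$$v=\varepsilon(\theta_1-\theta_2)\in I,\qquad x=\log\frac{\sum_{b\in\mathcal B_1}y_b^\kappa}{\sum_{b\in\mathcal B_2}y_b^\kappa}.$$

The probabilities of $\mathcal B_1$ under the ER and the QR are

$$g(x)=\mathbb E\,\sigma(x+v),\qquad m=\mathbb E\,\sigma(v/\alpha).$$

Given its group, the observed action has a law that does not depend on the population. The absolute regret of a round is $\mathrm{err}(x)=|g(x)-m|$, which is at most its violation. Every law of $v$ on $I$ is realized by $\theta=(\frac12+\frac v{2\varepsilon},\frac12-\frac v{2\varepsilon})$.

Let population $0$ have $v$ uniform on $I$. Then $m_0=g_0(0)=1/2$. Since $g_0$ is increasing and $g_0'\ge c$ on $[-1,1]$,

$$\mathrm{err}_0(x)\ge c\min\{|x|,1\}.\tag{12}$$

**Lemma E.1 (Hard populations).** *Let $\delta_n=e^{-n\pi K/L}$. For every sufficiently large integer $n$, there is a population with*

$$|g_n(x)-g_0(x)|\le C\delta_n\min\{x^2,e^{-|x|}\}\quad(x\in\mathbb R),\qquad|m_n-m_0|\ge c\,\delta_n^\omega .$$

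*Proof.* On the strip $0\le\operatorname{Im}\zeta\le\pi$, define

$$\Psi=\pi(\psi-iK)/L,\qquad S_n=\delta_n\sin^2\Psi\,\cos(n\Psi).$$

By Lemma B.1, $\Psi$ is real on the top line and has real part $\pm\pi$ on the two real rays. So $S_n$ is real on all three. Moreover, $\operatorname{Im}\Psi=-\pi K(1-\Omega)/L$, $\Psi(i\pi)=0$, and $|\sin\Psi|\le Ce^{-|u|/2}$. Since $|\cos z|\le e^{|\operatorname{Im}z|}$,

$$|S_n(u+it)|\le Ce^{-|u|}\delta_n^{\Omega(it)},\qquad|S_n(u+i\pi)|\le C\delta_n\min\{u^2,e^{-|u|}\}.\tag{13}$$

The number $\Psi(i\alpha\pi)=-i\pi K(1-\omega)/L$ is purely imaginary and nonzero. Hence $S_n(i\alpha\pi)$ is real, and

$$|S_n(i\alpha\pi)|\ge c\,\delta_n^\omega.\tag{14}$$

For real $v$, put $\ell_n(v)=\pi^{-1}\operatorname{Im}S_n(v)$. This function vanishes outside $I$ and is bounded uniformly in $n$. If $f$ is bounded and real on $\mathbb R$, then

$$\int_If\ell_n=\frac1\pi\operatorname{Im}\int_{\mathbb R}fS_n .$$

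We evaluate this for three functions by moving the contour upward. The decay in (13) justifies each move.

* Take $f=1$ and move to the top line, where $S_n$ is real. This gives $\int\ell_n=0$.

* Take $f(\zeta)=\sigma(x+\zeta)$. Its only pole in the closed strip is $i\pi-x$, with residue one. Move to the top line, indented below that pole. The integrand is real on the line, so only the half residue contributes. This gives $\int f\ell_n=S_n(i\pi-x)$.

* Take $f(\zeta)=\sigma(\zeta/\alpha)$ and move to a fixed height $t$ with $\alpha\pi<t<\min\{3\alpha\pi,\pi\}$. The only pole crossed is $i\alpha\pi$, with residue $\alpha$. By (13), $\int f\ell_n=2\alpha S_n(i\alpha\pi)+O(\delta_n^{\Omega(it)})$.

For a small constant $c_0>0$, the function $1/(2\varepsilon)+c_0\ell_n$ is a probability density on $I$. Take it as population $n$. The second evaluation and (13) give the first claim. The third evaluation, (14) and $\Omega(it)>\omega$ give the second claim for large $n$. □

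*Proof of Theorem 6.2.* Let $Z=\sum_t\mathrm{err}(x_t)^2$, with the error computed under the true population. We first show that, for every $N\ge1$,

$$\mathbb E_0Z\le N\quad\Longrightarrow\quad\mathsf R\ge cTN^{-\omega/2}.\tag{15}$$

Every population has $g(x)(1-g(x))\ge\sigma(x-\varepsilon)\sigma(-x-\varepsilon)\ge ce^{-|x|}$. By Lemma E.1 and (12), the divergence of one observation under population $0$ from that under population $n$ is at most

$$\frac{(g_0(x)-g_n(x))^2}{g_n(x)(1-g_n(x))}\le C\delta_n^2\min\{x^2,1\}\le C_1\delta_n^2\,\mathrm{err}_0(x)^2 .$$

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_n)\le C_1\delta_n^2N$ for the laws of the whole interaction.

Fix $n_0$ so that, for $n\ge n_0$, Lemma E.1 applies and $|g_n-g_0|\le\mathrm{err}_0$ pointwise. Choose the least $n\ge n_0$ with $C_1\delta_n^2N\le1/2$. The sequence $\delta_n$ is geometric, so $\delta_n\ge cN^{-1/2}$. By Pinsker's inequality, $\mathrm{TV}(\mathbb P_0,\mathbb P_n)\le1/2$.

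Put $a=|m_n-m_0|\ge cN^{-\omega/2}$. For every $x$, the triangle inequality gives $a\le\mathrm{err}_n(x)+2\,\mathrm{err}_0(x)$. Let $\mathcal E$ be the event $\sum_t\mathrm{err}_0(x_t)\ge aT/3$. On its complement, $\sum_t\mathrm{err}_n(x_t)\ge aT/3$. Therefore

$$2\mathsf R\ge\frac{aT}3\big(\mathbb P_0(\mathcal E)+\mathbb P_n(\mathcal E^c)\big)\ge\frac{aT}6,$$

which proves (15).

Since $Z\le\mathrm{Reg}^{\rm abs}(T)$, we may take $N=\max\{1,\mathsf R\}$ in (15). This gives the first bound of the theorem.

For the other two bounds, assume $\mathsf E<\infty$. Proposition 3.2(i) gives $Z\le\mathrm{ED}(T)$, so we may take $N=\max\{1,\mathsf E\}$. Cauchy–Schwarz gives $\mathsf R^2\le T\mathsf E$. With (15), this yields $\mathsf EN^\omega\ge cT$, which gives the second bound. In particular $N\le C\mathsf E$, and (15) then gives the third.

In Appendix B and Lemma E.1, $\varepsilon$ enters only as the half-length of $I$. Repeating the argument with $I=[-\varsigma\varepsilon,\varsigma\varepsilon]$ produces populations whose rewards lie within $\varsigma/2$ of $1/2$. This proves the last statement. □
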